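# Optimal Joint Estimation of Mean and Variance under Differential Privacy and Rigidity of the Bézier Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what else a differentially private mechanism can release once it estimates the variance optimally. Taken separately, the mean, variance and covariance all have minimax error $2/(\varepsilon n)^2$ in the high-privacy regime, in both the add-remove and swap models. We show that the two models separate under joint release. In the add-remove model, an optimal variance estimate forces the error constant of the mean up to exactly $5/2$, which the Bézier mechanism attains. In the swap model, it rules out every finite constant. If the variance constant is relaxed to $2+\delta$, the best constant for the mean is $(1+o(1))/(2\delta)$, attained by a new mechanism. We also prove that, in every degree and dimension, no private mechanism improves on the Bézier mechanism for one moment without losing on a higher one. Finally, at any fixed privacy budget, the price of the mean is $\Theta(\delta^{-2})$ in both models.

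## 1 Introduction

A variance is rarely published without the corresponding mean. Under differential privacy (DP) (Dwork et al., 2006), the two numbers share one privacy budget, so their accuracy has to be studied jointly.

The accuracy of each number alone is now well understood. For data in $[0,1]$, Kulesza et al. (2024) showed that the minimax error of the mean is the same in the *swap model*, where the dataset size is public, and the *add-remove model*, where it is private. Takakura, Liew and Hasegawa (2025) obtained the same error for the variance and covariance as $\varepsilon\to0$. Their *Bézier mechanism* adds Laplace noise in the Bernstein basis. It is optimal for the highest moment and returns all lower moments at no extra privacy cost.

These results do not say whether the by-products are as accurate as they could be. For example, the Bézier variance estimator also yields a mean, with error constant $5/2$ instead of the optimal $2$. This leads to the following question: *How accurately can the mean be released by a mechanism that is optimal, or nearly optimal, for the variance?*

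Table 1 gives our answer. Its lower bounds hold for all pure DP mechanisms, including biased and adaptive ones.

| First statistic | Add-remove | Swap |
|---|---|---|
| Variance, $\varepsilon\to0$ | $5/2-o(1)$ | $(1+o(1))/(2\delta)$ |
| Covariance, $\varepsilon\to0$ | $4-o(1)$ | $\Theta(\delta^{-2})$ |
| Variance, $\varepsilon$ fixed | $\Theta_\varepsilon(\delta^{-2})$ | $\Theta_\varepsilon(\delta^{-2})$ |

*Table 1: Best error constant of the mean when the first statistic is within $\delta$ of its minimax constant, as $\delta\to0$.*

We make the following contributions:

- For any two continuous sum queries, we find the exact error constant of the second when the first is answered optimally.
- We determine the trade-off in the swap model near the optimum, with a sharp constant for the variance. Our mechanism couples Laplace noise with nearly Gaussian noise and improves the $32/\delta^2$ of budget splitting to $1/(2\delta)$.
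- We prove that the Bézier mechanism is Pareto optimal among all mechanisms. Among data-independent noise mechanisms, minimax optimality for the covariance alone forces the Bézier noise distribution.
- We show that the free mean exists only in the high-privacy limit. At fixed $\varepsilon$, budget splitting has the optimal order.

### 1.1 Other Related Work

**Free Queries.** Fitzsimons et al. (2024) and Kulesza et al. (2024) observed that a count can accompany a sum at no extra privacy cost. Harini S and Tandon (2026) apply the same idea to regression. These works construct free queries. We prove the converse bounds on what can be free.

**Optimal Noise.** Geng and Viswanath (2014) found the optimal scalar noise. Koufogiannis et al. (2015) proved that Laplace noise is optimal for identity queries under Lipschitz privacy, and our identity (5) uses their dual function. Kulesza et al. (2025) and Melbourne et al. (2026) study vector staircase noise, the latter by rearrangement. These results optimize a single loss adapted to a norm ball, whereas we trade one coordinate against another on the moment curve.

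**Instance Optimality.** Takakura (2026) obtained sharp instance-wise constants for the mean, variance and covariance, one statistic at a time. We borrow the two-phase design of that work for two of our upper bounds.

### 1.2 Notation

We write $\mathrm{Lap}(b)$ for Laplace noise of scale $b$, $\mathrm{clip}(\cdot,I)$ for projection onto an interval $I$, and $t_+=\max(t,0)$. The expectation of $X$ restricted to an event $A$ is $\mathbb E[X;A]$.

## 2 Problem Setting

A dataset $D$ is a nonempty finite multiset of $n$ records in $[0,1]^d$. Neighboring datasets differ by replacing one record in the swap model, and by inserting or deleting one record in the add-remove model. An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and measurable $E$.

We consider the statistics
$$\mathrm{mean}(D)=\bar x=\frac1n\sum_i x_i,\qquad \mathrm{var}(D)=\frac1n\sum_i(x_i-\bar x)^2,\qquad \mathrm{cov}(D)=\frac1n\sum_i(x_i-\bar x)(y_i-\bar y).$$
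We also consider sum queries $\Sigma_F(D)=\sum_{x\in D}F(x)$ for continuous $F:[0,1]^d\to\mathbb R^m$. The *shift set* $S$ of $F$ is $\{\pm F(x)\}$ in the add-remove model and $\{F(x)-F(x')\}$ in the swap model.

The risk of an estimator $\hat f$ of one of the three statistics is
$$R(\hat f)=\lim_{n_0\to\infty}\ \sup_{|D|\ge n_0}|D|^2\,\mathbb E\big(\hat f(D)-f(D)\big)^2 .$$
For a scalar sum query, $R$ is the worst-case mean squared error without normalization.

In Sections 3–5, a *mechanism* is a family of algorithms indexed by $\varepsilon$, each of which is $\varepsilon$-DP jointly in all its outputs. The *error constant* of an output is
$$\kappa(\hat f)=\limsup_{\varepsilon\to0}\varepsilon^2R(\hat f_\varepsilon).$$
For each of the three statistics alone, the least possible constant is $2$.

**Definition 2.1 (Price of the mean).** For $f\in\{\mathrm{var},\mathrm{cov}\}$ and $\delta\ge0$, let $\Phi_f(\delta)$ be the infimum of $\kappa(\hat m)$ over mechanisms $(\hat f,\hat m)$ for $(f,\mathrm{mean})$ with $\kappa(\hat f)\le2+\delta$.

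We use three facts from Takakura et al. (2025). The swap sensitivities of var and cov are at most $1/n$. Inserting a record increases $n\cdot\mathrm{var}$ by an amount in $[0,1]$. The Bézier estimators of var and cov, recalled in Section 5, have $R\le2/\varepsilon^2$.

## 3 Lower Bound for a Second Query

We begin with a formula that covers both models.

**Theorem 3.1 (Price of a second query).** Let $S$ be the shift set of $F=(f,g)$, and suppose that $\max_{s\in S}|s_1|=1$. Choose $c$ with $(1,c)\in S$. Let $\lambda$ be the least constant such that
$$|s_2-cs_1|\le\lambda(1-|s_1|)\quad\text{for all }s\in S,\tag{1}$$
with $\lambda=\infty$ if none exists. Among mechanisms with error constant at most $2$ for $\Sigma_f$, the least error constant for $\Sigma_g$ is $2(c^2+\lambda^2)$.

The proof is in Appendix B. Its key step is that optimality forces the first error to be Laplace and independent of the error in $\Sigma_{g-cf}$. The second query can then use only the budget $1-|s_1|$ that the first leaves unspent.

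On datasets consisting mostly of zeros, $(\mathrm{var},\mathrm{mean})$ behaves like the sum of $(x^2,x)$, and $(\mathrm{cov},\mathrm{mean})$ like the sum of $(xy,x)$. In both cases we may take $c=1$. In the add-remove model, the respective values of $\lambda$ are
$$\sup_x\frac{x(1-x)}{1-x^2}=\frac12\qquad\text{and}\qquad\sup_{x,y}\frac{x(1-y)}{1-xy}=1 .\tag{2}$$
In the swap model, $\lambda=\infty$ in both cases. For the variance, replacing $u$ by $1$ turns (1) into $u(1-u)\le\lambda u^2$, which fails for small $u$. For the covariance, both $(1,0)$ and $(1,1)$ are shifts.

## 4 Optimal Mechanism for Swap Model

Since the mean is not free in the swap model, we ask how quickly its price grows as $\delta\to0$. The obvious approach gives a fraction $\theta$ of the budget to the mean and uses Laplace noise twice. Then $2/(1-\theta)^2=2+\delta$, and the mean has constant $2/\theta^2\sim32/\delta^2$.

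For the variance, correlated noise does much better. Fix $M\ge1$ and $0<\tau\le1/(2M)$. Let $h(t)=\mathrm{clip}(t,[-M,M])$, let $H(t)=\int_0^th$ be the Huber function, and define
$$V(z)=|z_1|+H(\tau z_2)-\frac{\tau^2}{4}\Big[\min(|z_1|,M)\,h(\tau z_2)^2\,\mathbf 1\{z_1z_2<0\}+M^2(|z_1|-M)_+\Big].\tag{3}$$
The correction flattens the Laplace slope, mainly in the two quadrants where the queries compete for budget.

**Algorithm 1: Joint Estimation in the Swap Model**

1. Set $\varepsilon_0=\varepsilon n^{-1/4}/2$ and $\rho=\mathrm{clip}\big(\bar x+\mathrm{Lap}(1/(n\varepsilon_0)),[0,1]\big)$.
2. If $\rho>1/2$, replace every $x_i$ by $1-x_i$ and $\rho$ by $1-\rho$.
3. Draw $Z$ with density proportional to $e^{-V}$.
4. Compute $T=\sum_i\big((x_i-\rho)^2,\ x_i-(x_i-\rho)^2\big)+Z/(\varepsilon-\varepsilon_0)$.
5. Output $\hat v=T_1/n$ and $\hat m=(T_1+T_2)/n$. If the data were reflected, output $1-\hat m$ in place of $\hat m$.

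**Theorem 4.1 (Swap model).** As $\delta\to0$,
$$\Phi_{\mathrm{var}}(\delta)=\frac{1+o(1)}{2\delta},\qquad\Phi_{\mathrm{cov}}(\delta)=\Theta(\delta^{-2}).$$
Algorithm 1 is $\varepsilon$-DP and attains the first bound for suitable $M$ and $\tau$. Budget splitting attains the second.

The proof is in Appendix C. The lower bound for the variance is a Cramér–Rao argument: the excess $\delta$ limits the Fisher information of the noise on the mean. This explains why nearly Gaussian noise is optimal here, even under pure DP.

## 5 Optimal Mechanism for Add-Remove Model

For $\beta\in\{0,\dots,k\}^d$, let
$$B_\beta(x)=\prod_{j=1}^d\binom{k}{\beta_j}x_j^{\beta_j}(1-x_j)^{k-\beta_j}.$$
These polynomials are nonnegative and sum to one. The Bézier mechanism adds independent $\mathrm{Lap}(1/\varepsilon)$ noise to each coordinate of $\Sigma_B$. It recovers the moments $\mu_\alpha=\sum_{x\in D}x^\alpha$ from
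$$x^\alpha=\sum_\beta c_{\alpha\beta}B_\beta(x),\qquad c_{\alpha\beta}=\prod_j\binom{\beta_j}{\alpha_j}\Big/\binom{k}{\alpha_j}.$$
Its error constant for $\mu_\alpha$ is therefore $\kappa_\alpha=2\sum_\beta c_{\alpha\beta}^2$. Statistics are estimated by plugging in the noisy moments and clipping, with $(d,k)=(1,2)$ for the variance and $(d,k)=(2,1)$ for the covariance.

### 5.1 Variance and Covariance Estimation

**Theorem 5.1 (Add-remove model).** We have $\Phi_{\mathrm{var}}(0)=5/2$ and $\Phi_{\mathrm{cov}}(0)=4$, and both functions are continuous at $0$. The Bézier mechanism attains both values.

The proof is in Appendix D.1. In particular, no mechanism is minimax optimal for the mean and variance at once. Moreover, the ratio of the swap price to the add-remove price is unbounded as $\delta\to0$. This is consistent with the usual conversion between the models, which doubles $\varepsilon$.

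### 5.2 Comparison of Optimal Mechanisms

Takakura et al. (2025) showed that their variance estimator has a smaller instance-wise constant than two other minimax optimal estimators. We compare it with every way of adding data-independent noise to the moments.

**Theorem 5.2 (Data-independent noise).** Consider a mechanism that releases $\Sigma_B(D)+N_\varepsilon$, where the law of $N_\varepsilon$ does not depend on $D$ and $\mathbb E\|N_\varepsilon\|^2=O(\varepsilon^{-2})$.

1. If $(d,k)=(1,2)$ and the plug-in variance has $\kappa\le2$, then $\liminf_{\varepsilon\to0}\varepsilon^2\,\mathbb E\langle u,N_\varepsilon\rangle^2\ge2\|u\|_2^2$ for every $u\in\mathbb R^3$.
2. If $(d,k)=(2,1)$ and the plug-in covariance has $\kappa\le2$, then $\varepsilon N_\varepsilon$ converges in law to four independent $\mathrm{Lap}(1)$ variables.

The proof is in Appendix D.2. The Bézier noise gives equality in part 1. The first-order error of any smooth plug-in statistic has the form $\langle u,N_\varepsilon\rangle/n$. Within this class, the Bézier mechanism is therefore best for every such statistic on every dataset. The restriction on the noise is necessary, since the adaptive estimators of Takakura (2026) have smaller instance-wise error.

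### 5.3 Higher Moments

Fix $\omega\in(0,\infty)^d$ such that the numbers $\langle\omega,\beta\rangle$, $\beta\in\{0,\dots,k\}^d$, are distinct. Write $\beta\succ\alpha$ if $\langle\omega,\beta\rangle>\langle\omega,\alpha\rangle$. For $d=1$, this orders the moments by degree.

**Theorem 5.3 (Rigidity of the Bézier mechanism).** Let $k,d\ge1$. If a mechanism satisfies $\kappa(\hat\mu_\beta)\le\kappa_\beta$ for all $\beta\succ\alpha$, then $\kappa(\hat\mu_\alpha)\ge\kappa_\alpha$.

If a mechanism adds data-independent noise and satisfies $\kappa(\hat\mu_\beta)\le\kappa_\beta$ for all $\beta$, then its noise, written in Bernstein coordinates and multiplied by $\varepsilon$, converges in law to independent $\mathrm{Lap}(1)$ variables.

The proof is in Appendix D.3. Thus minimizing the errors one at a time, from the highest moment downward, produces exactly the Bernstein basis.

## 6 Extension to Fixed Privacy Budgets

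Fix $\varepsilon>0$ and let $q=e^{-\varepsilon}$. We use the following result of Geng and Viswanath (2014, Theorem 3 and Section IV). Among laws $P$ on $\mathbb R$ with $P(E+t)\le e^\varepsilon P(E)$ for all $|t|\le1$, the least second moment is
$$\sigma_\varepsilon^2=\frac{(q(1+q)/2)^{2/3}+q}{(1-q)^2}.$$
It is attained by the *staircase* density, proportional to $\sum_{i\ge0}q^i\mathbf 1_{[-\gamma-i,\gamma+i]}$, where $\gamma=\big((q(1+q)/2)^{1/3}-q\big)/(1-q)\in(0,1)$.

Let $\Phi^\varepsilon(\delta)$ be the infimum of $R(\hat m)$ over $\varepsilon$-DP estimators $(\hat v,\hat m)$ of the variance and mean with $R(\hat v)\le\sigma_\varepsilon^2+\delta$.

**Theorem 6.1 (Fixed budget).** In both models and for every $\varepsilon>0$, we have $\Phi^\varepsilon(\delta)=\Theta_\varepsilon(\delta^{-2})$ as $\delta\to0$. In particular, $R(\hat v)=\sigma_\varepsilon^2$ forces $R(\hat m)=\infty$.

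The proof is in Appendix E. Staircase noise makes many privacy constraints tight. We follow four of them around a cycle that returns to the same variance but moves the mean. Such a cycle would move nothing if the second query were an affine function of the first, as it is for the sum and count in the hourglass mechanism of Kulesza et al. (2024).

## 7 Conclusion

We determined what an optimal estimate of the variance or covariance leaves available for the mean. The answer separates two privacy models that agree on each statistic alone, and it identifies the Bézier mechanism as the optimal solution in the add-remove model at high privacy. Our results concern large datasets and small $\delta$. The full curves $\Phi_f(\delta)$, and the leading constants in the two $\Theta(\delta^{-2})$ bounds, remain open.

## References

- A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar (2012). Unconditional differentially private mechanisms for linear queries. STOC.
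- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. TCC.
- J. Fitzsimons, J. Honaker, M. Shoemate and V. Singhal (2024). Private means and the curious incident of the free lunch. arXiv:2408.10438.
- Q. Geng and P. Viswanath (2014). The optimal mechanism in differential privacy. ISIT; full version arXiv:1212.1186.
- S. Harini S and A. Tandon (2026). One release for all: private simple linear regression via improved simplex mapping. arXiv:2611.31295.
- F. Koufogiannis, S. Han and G. J. Pappas (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.
- A. Kulesza, A. T. Suresh and Y. Wang (2024). Mean estimation in the add-remove model of differential privacy. ICML; arXiv:2312.06658.
- A. Kulesza, A. T. Suresh and Y. Wang (2025). General staircase mechanisms for optimal differential privacy. AISTATS.
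- J. Melbourne, M. Diaz and S. Asoodeh (2026). Optimality of staircase mechanisms for vector queries under differential privacy. Preprint.
- S. Takakura (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
- S. Takakura, S. P. Liew and S. Hasegawa (2025). Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919.

## A Auxiliary Results

Let $S\subset\mathbb R^m$ be symmetric. We call a law $\nu$, or a random vector with that law,

- *$(S,\varepsilon)$-private* if $\nu(E+s)\le e^\varepsilon\nu(E)$ for all Borel $E$ and $s\in S$;
- *$S$-smooth* if $\nu(E+ts)\le e^{|t|}\nu(E)$ for all Borel $E$, $s\in S$ and $t\in\mathbb R$.

Both conditions can be tested on nonnegative continuous functions of compact support. They therefore pass to weak limits of $\nu$ and to limits of $s$.

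**Lemma A.1.** Let $F$ have shift set $S$.

1. If an $\varepsilon$-DP estimator of $\Sigma_F$ has finite risks $R_1,\dots,R_m$, there is an $(S,\varepsilon)$-private $Z$ with $\mathbb EZ_i^2\le R_i$. The same holds for estimators of $(\mathrm{var},\mathrm{mean})$ with $F=(x^2,x)$, and of $(\mathrm{cov},\mathrm{mean})$ with $F=(xy,x)$.
2. If $Z_\varepsilon$ is $(S,\varepsilon)$-private, every weak limit of $\varepsilon Z_\varepsilon$ as $\varepsilon\to0$ is $S$-smooth. Hence a mechanism with finite error constants $\kappa_i$ yields an $S$-smooth $Z$ with $\mathbb EZ_i^2\le\kappa_i$.

*Proof.* We use the standard averaging argument (cf. Bhaskara et al., 2012; Geng and Viswanath, 2014). Take a dense sequence $x_1,x_2,\dots$ in $[0,1]^d$. For $h\in\{1,\dots,K\}^K$, let $D_h$ contain $h_i$ copies of $x_i$, and let $\nu_h$ be the law of the error on $D_h$.

Fix a move $h\mapsto h'$, equal to $h\pm e_i$ in the add-remove model and $h+e_i-e_j$ in the swap model. Let $s$ be the resulting change in $\Sigma_F$. Privacy gives $\nu_h(E+s)\le e^\varepsilon\nu_{h'}(E)$. The move stays in the box for all but a fraction $2/K$ of the $h$, so the average $\bar\nu_K$ of the $\nu_h$ satisfies
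$$\bar\nu_K(E+s)\le e^\varepsilon\bar\nu_K(E)+2/K .$$
The moment bounds make $(\bar\nu_K)$ tight. Any weak limit is $(S,\varepsilon)$-private, since these shifts are dense in $S$. It keeps the moment bounds by Fatou's lemma.

For the statistics, pad $D_h$ with $N$ zero records, as in Takakura et al. (2025), and multiply the output by $N$. Padding preserves neighbors, and $N$ times the padded statistic tends to $\Sigma_F(D_h)$. For large $N=N(K)$, all mean squared errors on the box are at most $R_i+1/K$, and the same argument applies.

For part 2, apply the privacy inequality $\lfloor|t|/\varepsilon\rfloor$ times and pass to the limit. ∎

**Lemma A.2.** If $Z$ is $S$-smooth and $S$ spans $\mathbb R^m$, then $Z$ has a density $e^{-V}$ with $V$ Lipschitz. Wherever $V$ is differentiable, $|\langle\nabla V,s\rangle|\le1$ for all $s\in S$. If $\phi$ is locally Lipschitz in $z_i$ and $\phi(Z),\partial_i\phi(Z)$ are integrable, then
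$$\mathbb E[\partial_i\phi(Z)]=\mathbb E[\phi(Z)\,\partial_iV(Z)].\tag{4}$$

We call $V$ the *potential* of $Z$.

*Proof.* Convolve the law with Gaussians of vanishing variance. The resulting log-densities change by at most $|t|$ under a shift by $ts$. They are uniformly Lipschitz because $S$ spans. Normalization and tightness make them locally uniformly bounded, so the Arzelà–Ascoli theorem gives $V$. Equation (4) is integration by parts along almost every line. ∎

Throughout the appendices, $w(t)=t^2+2|t|$.

**Lemma A.3.** Let $(X,Y)\in\mathbb R\times\mathbb R^{m-1}$ be $\{\pm e_1\}$-smooth with $\mathbb EX^2<\infty$. Then $\mathbb EX^2\ge2$, with equality only if $X\sim\mathrm{Lap}(1)$ and $X$ is independent of $Y$. If $(X,Y)$ has a potential $V$, then the *slack* $\zeta=1-\mathrm{sgn}(X)\,\partial_1V$ is nonnegative and
$$\mathbb E[w(X)\zeta]=\mathbb EX^2-2.\tag{5}$$

*Proof.* Applying (4) to $\phi=\mathrm{sgn}(z_1)w(z_1)$, whose derivative is $2|z_1|+2$, gives (5). When $m=1$, a potential exists by Lemma A.2. Then (5) gives $\mathbb EX^2\ge2$, and equality forces $V'=\mathrm{sgn}$ almost everywhere.

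In general, the law of $X$ given any event $\{Y\in C\}$ of positive probability is $\{\pm1\}$-smooth. Its second moment is therefore at least $2$. If $\mathbb EX^2=2$, equality must hold for every such $C$. All these conditional laws are then $\mathrm{Lap}(1)$. ∎

## B Proofs for Section 3

**Lemma B.1.** In the setting of Theorem 3.1, every $S$-smooth $(X,W)$ with $\mathbb EX^2\le2$ satisfies $\mathbb EW^2\ge2(c^2+\lambda^2)$.

*Proof.* Assume $\mathbb EW^2<\infty$ and put $Y=W-cX$. The pair $(X,Y)$ is smooth for the shifts $(s_1,s_2-cs_1)$, which include $(1,0)$. By Lemma A.3, $X$ is Laplace and independent of $Y$. Hence $\mathbb EW^2=2c^2+\mathbb EY^2$, which suffices if $\lambda=0$.

Otherwise the shifts span the plane, and the potential has the form $|z_1|+U(z_2)$. Since both signs of $z_1$ occur, Lemma A.2 gives
$$|s_1|+|U'|\,|s_2-cs_1|\le1\quad\text{for all }s\in S.$$
Thus $|U'|\le1/\lambda$ almost everywhere. If $\lambda=\infty$, then $e^{-U}$ is not integrable, a contradiction. If $\lambda<\infty$, Lemma A.3 applied to $Y/\lambda$ gives $\mathbb EY^2\ge2\lambda^2$. ∎

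*Proof of Theorem 3.1.* Lemmas A.1 and B.1 give the lower bound. For finite $\lambda$, release $\Sigma_f+\mathrm{Lap}(1/\varepsilon)$ and $\Sigma_{g-cf}+\lambda\,\mathrm{Lap}(1/\varepsilon)$ with independent noise. This is $\varepsilon$-DP by (1). The resulting estimate of $\Sigma_g$ has constant $2(c^2+\lambda^2)$. ∎

## C Proofs for Section 4

### C.1 Lower Bound for the Variance

Suppose that $\delta\,\Phi_{\mathrm{var}}(\delta)\to\ell<\infty$ along a sequence $\delta\to0$. We show that $\ell\ge1/2$.

Lemma A.1 gives smooth pairs $(X_\delta,W_\delta)$ with $\mathbb EX_\delta^2\le2+\delta$ and $\mathbb EW_\delta^2\le\Phi_{\mathrm{var}}(\delta)+1$. Put $Y_\delta=W_\delta-X_\delta$, and let $(a,b)$ be the gradient of the potential of $(X_\delta,Y_\delta)$. In these coordinates, replacing $u$ by $1$ is the shift $(1-u^2,-u(1-u))$. Therefore
$$|(1-u^2)a-u(1-u)b|\le1\quad\text{for all }u\in[0,1].$$
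The case $u=0$ is the shift $(1,0)$, so (5) gives $\mathbb E[w(X_\delta)\zeta]\le\delta$. Substituting $\mathrm{sgn}(X_\delta)a=1-\zeta$ gives
$$-\mathrm{sgn}(X_\delta)\,u(1-u)\,b\le u^2+\zeta\quad\text{for all }u\in[0,1].\tag{6}$$

Along a subsequence, $(X_\delta,\sqrt\delta\,Y_\delta)$ converges in law to a pair $(X,G)$ with $\mathbb EX^2\le2$ and $\mathbb EG^2\le\ell$. The limit is $\{\pm e_1\}$-smooth, so $X$ is Laplace and independent of $G$. Since $\mathbb EX_\delta^2\to\mathbb EX^2$, the variables $w(X_\delta)$ are uniformly integrable.

Fix $M>0$ and a point $y_0$ that is not an atom of $G$. Set
$$G_\delta=\sqrt\delta\,Y_\delta-y_0,\qquad Q=\{X_\delta G_\delta<0\},\qquad u=\sqrt\delta\,\min(|G_\delta|,M)\,\mathbf 1_Q .$$
For small $\delta$ we have $u\le1/2$. Because (6) holds pointwise for all $u$, it holds for this random choice. The function $u$ is Lipschitz in the second coordinate, with
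$$-\mathrm{sgn}(X_\delta)\,\partial_2u=\delta\,\mathbf 1\{Q,\ |G_\delta|<M\}.$$
Multiply (6) by $w(X_\delta)$, take expectations, apply (4) to the left side, and divide by $\delta$. This gives
$$(1-2M\sqrt\delta)\,\mathbb E\big[w(X_\delta);Q,|G_\delta|<M\big]\le\mathbb E\big[w(X_\delta)\min(G_\delta^2,M^2);Q\big]+1 .$$
The integrand on the left is lower semicontinuous. The one on the right is continuous and uniformly integrable. Using independence and $\mathbb E[w(X);X>0]=\mathbb E[w(X);X<0]=2$, we obtain in the limit
$$2\Pr[|G-y_0|<M]\le2\,\mathbb E(G-y_0)^2+1 .$$
Letting $M\to\infty$ and $y_0\to0$ gives $\ell\ge\mathbb EG^2\ge1/2$. ∎

### C.2 Analysis of Algorithm 1

**Privacy.** The function $V$ in (3) is Lipschitz. Almost everywhere, its gradient $(a,b)$ satisfies $a=\mathrm{sgn}(z_1)(1-\zeta)$ and
$$\zeta=\frac{\tau^2}4\Big[h(\tau z_2)^2\,\mathbf 1\{z_1z_2<0,|z_1|<M\}+M^2\,\mathbf 1\{|z_1|>M\}\Big],$$
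$$b=\tau h(\tau z_2)\Big[1-\frac{\tau^2}2\min(|z_1|,M)\,h'(\tau z_2)\,\mathbf 1\{z_1z_2<0\}\Big].$$
Thus $a$ and $b$ have the signs of $z_1$ and $z_2$, and $|b|\le\tau|h(\tau z_2)|$. It follows that
$$\tfrac{15}{16}\le|a|\le1,\qquad|b|\le\tfrac12,\qquad|a|\le1-b^2/4\ \text{ whenever }ab<0 .$$

Fix $\rho\in[0,1/2]$. The inner product of $(a,b)$ with the contribution of a record $x$ in step 4 is $p(x)=(a-b)(x-\rho)^2+bx$. We show that $p(x)-p(x')\le1$ for all $x,x'\in[0,1]$. By symmetry assume $a>0$, so that $0<a-b\le3/2$.

If $x\le x'$, then $(x-\rho)^2-(x'-\rho)^2\le1/4$, so $p(x)-p(x')\le3/8+1/2$.

If $x>x'$, put $u=1-(x-x')$. Then $(x-\rho)^2-(x'-\rho)^2\le1-u^2$, so
$$p(x)-p(x')\le a(1-u^2)-bu(1-u).$$
This is at most $1$ when $b\ge0$. When $b<0$, it is at most
$$1-\frac{b^2}4+|b|u-\Big(1+|b|-\frac{b^2}4\Big)u^2\le1-\Big(u-\frac{|b|}2\Big)^2\le1 .$$

Hence step 4 is $(\varepsilon-\varepsilon_0)$-DP for each outcome of step 1. By composition, the algorithm is $\varepsilon$-DP.

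**Utility.** Write $Z=(X,Y)$. We have
$$n(\hat v-\mathrm{var})=\frac{X}{\varepsilon-\varepsilon_0}+n(\bar x-\rho)^2 .$$
The last term has second moment at most $24n^2/(n\varepsilon_0)^4=O_\varepsilon(1/n)$. Hence $\kappa(\hat v)=\mathbb EX^2$, and similarly $\kappa(\hat m)=\mathbb E(X+Y)^2$.

Fix $M$ and let $\tau\to0$. The unnormalized density of $(X,\tau Y)$ tends to $e^{-|z_1|-H(z_2)}$ and is dominated by $e^{-15|z_1|/16-H(z_2)}$. Let $L\sim\mathrm{Lap}(1)$, and let $G_M$ have density proportional to $e^{-H}$. By (5) and dominated convergence, $\delta(\tau)=\mathbb EX^2-2$ is positive and continuous, and
$$\frac{\delta(\tau)}{\tau^2}\to\frac18\,\mathbb E[w(L);|L|<M]\,\mathbb Eh(G_M)^2+\frac{M^2}4\,\mathbb E[w(L);|L|>M],\qquad\tau^2\kappa(\hat m)\to\mathbb EG_M^2 .$$
Every small $\delta$ equals $\delta(\tau)$ for some small $\tau$. So $\limsup_{\delta\to0}\delta\,\Phi_{\mathrm{var}}(\delta)$ is at most the product of the two limits. As $M\to\infty$, they tend to $1/2$ and $1$. ∎

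### C.3 Covariance Case

Budget splitting gives the upper bound. For the lower bound, let $\delta\le1$, and let $(X,W)$ be the smooth pair from Lemma A.1, with potential gradient $(a,b)$. The shifts $(1,0)$ and $(1,1)$ give $\mathbb E[w(X)\zeta]\le\delta$ and $b\le1-a=\zeta$ on $\{X>0\}$.

Chebyshev's inequality gives $\Pr[|X|\le2]\ge1/4$. By smoothness, $\Pr[1\le X\le2]\ge p_0:=e^{-3}/16$. Let $K^2=2\,\mathbb EW^2/p_0$, and apply (4) to
$$\phi=\mathbf 1\{1\le X\le2\}\,\mathrm{clip}\Big(\frac{W+K}{2K},[0,1]\Big).$$
Since $0\le\phi\le w(X)$, we get
$$\frac{p_0}{4K}\le\frac{\Pr[1\le X\le2,\ |W|<K]}{2K}=\mathbb E[\phi b]\le\delta .$$
Hence $\mathbb EW^2\ge p_0^3/(32\delta^2)$. This completes the proof of Theorem 4.1. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $N_\beta$ be the Bézier noise, $\tilde n$ the noisy count, and $r=\bar x$. Before clipping, the plug-in mean satisfies
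$$n(\hat m-r)=\frac n{\tilde n}\sum_\beta\Big(\frac{\beta_1}k-r\Big)N_\beta .$$
We have $|\tilde n-n|\le\sqrt n$ outside an event of probability $o(n^{-2})$, and clipping bounds the error on that event. For the variance mechanism, this gives
$$\kappa(\hat m)\le\max_{r\in[0,1]}2\big[r^2+(\tfrac12-r)^2+(1-r)^2\big]=\tfrac52 .$$
For the covariance mechanism, it gives $\kappa(\hat m)\le\max_r4[r^2+(1-r)^2]=4$.

Conversely, Lemma A.1 gives smooth pairs with $\mathbb EX^2\le2+\delta$ and $\mathbb EW^2\le\Phi_f(\delta)+\delta$. These are tight, because $\Phi_f(\delta)\le\Phi_f(0)\le4$. Take a weak limit as $\delta\to0$ and apply Lemma B.1 with the values in (2). We obtain $\lim_{\delta\to0}\Phi_{\mathrm{var}}(\delta)\ge5/2$ and $\lim_{\delta\to0}\Phi_{\mathrm{cov}}(\delta)\ge4$. ∎

### D.2 Proof of Theorem 5.2

The noise $N_\varepsilon$ is $(S,\varepsilon)$-private for $S=\{\pm B(x)\}$. The family $\varepsilon N_\varepsilon$ is tight, and each weak limit $\xi$ is $S$-smooth.

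**Variance case.** Take a dataset with mean $r$ and variance $v\in(0,1/4)$, and replicate it so that $n\to\infty$. Differentiating the plug-in formula shows that $n(\hat v-v)\to\langle\psi,N_\varepsilon\rangle$ almost surely, where
$$\psi=\big(r^2-v,\ r^2-r-v,\ (1-r)^2-v\big).$$
By Fatou's lemma, $\mathbb E\langle\psi,N_\varepsilon\rangle^2\le R(\hat v_\varepsilon)$. Letting $(r,v)$ tend to $(1,0)$ and to $(0,0)$ gives $\mathbb E\xi_0^2\le2$ and $\mathbb E\xi_2^2\le2$.

The vectors $B(0)$ and $B(1)$ are the corresponding coordinate vectors. By Lemma A.3, $\xi_0$ and $\xi_2$ are Laplace and all three coordinates are independent. The potential is therefore $|z_0|+U(z_1)+|z_2|$. The shift $B(1/2)=(\frac14,\frac12,\frac14)$ forces $|U'|\le1$, so $\mathbb E\xi_1^2\ge2$. Hence $\mathbb E\langle u,\xi\rangle^2\ge2\|u\|_2^2$ for every limit $\xi$, and Fatou's lemma gives the claim.

**Covariance case.** Here the same limit holds with $\psi_{ij}=(i-\bar x)(j-\bar y)-\mathrm{cov}(D)$. Replicating the single record $(1-i,1-j)$ gives $\psi=\pm e_{ij}$, so $\mathbb E\xi_{ij}^2\le2$. Since $e_{ij}=B(i,j)\in S$, Lemma A.3 shows that each coordinate is Laplace and independent of the others. ∎

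### D.3 Proof of Theorem 5.3

Assume $\kappa(\hat\mu_\alpha)<\infty$. List the indices $\beta\succeq\alpha$ as $\beta^1\succ\dots\succ\beta^m=\alpha$. Write $B_i=B_{\beta^i}$ and $c_{il}=c_{\beta^i\beta^l}$.

A coefficient $c_{\beta\beta'}$ vanishes unless $\beta'\ge\beta$ coordinatewise, and $c_{\beta\beta}>0$. Thus $x^{\beta^i}=\sum_{l\le i}c_{il}B_l$ is an invertible triangular change of coordinates. By Lemma A.1, there is a vector $\xi$ that is smooth for the shifts $\pm(B_1(x),\dots,B_m(x))$ and satisfies
$$\mathbb E\Big(\sum_{l\le i}c_{il}\xi_l\Big)^2\le\kappa(\hat\mu_{\beta^i})\quad\text{for }i\le m.\tag{7}$$
These shifts span $\mathbb R^m$, because the $B_l$ are linearly independent.

We argue by induction on $i$. Suppose that $\xi_1,\dots,\xi_{i-1}$ are independent Laplace variables, independent of the remaining coordinates. The potential is then $\sum_{l<i}|z_l|+U(z_i,\dots,z_m)$. All sign patterns of $z_1,\dots,z_{i-1}$ occur, so for every $x$,
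$$\Big|\sum_{l\ge i}\partial_lU\cdot B_l(x)\Big|\le1-\sum_{l<i}B_l(x)=\sum_{\beta\preceq\beta^i}B_\beta(x).\tag{8}$$
Choose $x$ with $x_j/(1-x_j)=\theta^{\omega_j}$. For $\beta\prec\beta^i$, the ratio $B_\beta(x)/B_i(x)$ is a constant times $\theta^{\langle\omega,\beta-\beta^i\rangle}$, which tends to $0$ as $\theta\to\infty$. Dividing (8) by $B_i(x)$ and taking this limit gives $|\partial_iU|\le1$.

Lemma A.3 now gives $\mathbb E\xi_i^2\ge2$. The left side of (7) therefore equals
$$2\sum_{l<i}c_{il}^2+c_{ii}^2\,\mathbb E\xi_i^2\ \ge\ \kappa_{\beta^i}.$$
For $i=m$, this is the first claim. For $i<m$, the hypothesis forces $\mathbb E\xi_i^2=2$. Then $\xi_i$ is Laplace and independent of the later coordinates, which continues the induction.

For the second claim, take $\alpha=0$ and run the same induction on any weak limit of the rescaled noise. ∎

## E Proofs for Section 6

### E.1 Stability of the Staircase

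Let $I=\gamma+(\frac58,\frac78)$ and $J=I+\frac12$. Let $I_0,I_1$ and $J_0,J_1$ be their left and right halves.

**Lemma E.1.** There are $\eta,p_0>0$, depending only on $\varepsilon$, with the following property. If $P$ is $([-1,1],\varepsilon)$-private with second moment at most $\sigma_\varepsilon^2+\delta$, where $\delta\le\eta/2$, then
$$P(J)-qP(I)\le\delta/\eta\qquad\text{and}\qquad P(I_0)\ge p_0 .$$

*Proof.* **Step 1: decomposition into layers.** We have $P(E)\le e^\varepsilon\int_0^1P(E+t)\,dt\le e^\varepsilon|E|$, so $P$ has a bounded density. The version $p(z)=\limsup_j\frac j2P([z-\frac1j,z+\frac1j])$ satisfies $p(z+t)\ge qp(z)$ for every $z$ and $|t|\le1$. The layer-cake formula gives
$$p=\int_q^1\sum_{j\in\mathbb Z}q^j\,\mathbf 1\{p>\ell q^j\}\,d\ell .$$
After reindexing from the first nonempty set, this writes $p$ as a mixture of *layered* densities
$$\pi=C^{-1}\sum_{i\ge0}q^i\mathbf 1_{A_i},\qquad A_0\ne\emptyset,\qquad A_i+[-1,1]\subset A_{i+1}.$$
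Each layered density is private, so its excess $e(\pi)=\int z^2\pi-\sigma_\varepsilon^2$ is nonnegative. The average excess in the mixture is at most $\delta$. Since $\pi\le1/((1-q)C)$, comparison with a uniform density gives
$$(1-q)^2C^2/12\le\sigma_\varepsilon^2+e(\pi).\tag{9}$$

**Step 2: small excess locates the layers.** Put $r_i=|A_i|/2$ and $r_i^*=\gamma+i$. The one-dimensional Brunn–Minkowski inequality gives $r_{i+1}\ge r_i+1$. We have
$$C\,e(\pi)=\Gamma(r)+\sum_iq^i\int_{A_i\triangle[-r_i,r_i]}|z^2-r_i^2|\,dz,\qquad\Gamma(r)=\sum_iq^i\big(\tfrac23r_i^3-2\sigma_\varepsilon^2r_i\big).$$
By the optimality of the staircase, $\Gamma(r^*)=0$, and $\Gamma\ge0$ on the convex set of sequences with $r_0\ge0$ and $r_{i+1}\ge r_i+1$. Therefore
$$\Gamma(r)\ge\Gamma(r)+\Gamma(r^*)-2\Gamma\Big(\frac{r+r^*}2\Big)=\frac12\sum_iq^i(r_i+r_i^*)(r_i-r_i^*)^2 .$$
Together with (9), these formulas show that $|A_i\triangle[-r_i^*,r_i^*]|\to0$ for each $i$ as $e(\pi)\to0$. Choose $\eta$ so that this measure is below $\min(\gamma,1/8)$ for $i\le2$ whenever $e(\pi)\le\eta$.

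**Step 3: small excess makes the constraints tight.** Let $e(\pi)\le\eta$ and $i\in\{0,1\}$. The set $A_i$ meets $[r_i^*-\frac18,r_i^*]$. It has no point beyond $r_i^*+\frac18$, since otherwise $A_{i+1}$ would contain an interval of length $\frac18$ beyond $r_{i+1}^*$. Hence
$$\big(r_i^*+\tfrac18,\ r_i^*+\tfrac78\big)\subset A_{i+1}\setminus A_i .$$
So $\pi$ equals $q/((1-q)C)$ on $I$, and $q$ times that value on $J$. Such components contribute nothing to $P(J)-qP(I)$.

By Markov's inequality, the other components have total weight at most $\delta/\eta\le1/2$. This proves the first claim. The second follows from (9), which bounds $\pi$ below on $I$ when $e(\pi)\le\eta$. ∎

### E.2 Proof of Theorem 6.1

**Lower bound.** Let $\delta\le\eta/2$ and $R(\hat m)<\infty$. In either model, Lemma A.1 gives a pair $(X,W)$ that is private for all shifts $\pm(t,\sqrt t)$, $t\in[0,1]$, with $\mathbb EX^2\le\sigma_\varepsilon^2+\delta$ and $\mathbb EW^2\le R(\hat m)$. Lemma E.1 applies to the law $P$ of $X$.

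Define the measures $\nu_E=\Pr[X\in E,\ W\in\cdot\,]$, and let $T_y$ denote translation by $y$. We have $J_j=I_i+t_{ij}$, where $t_{ij}=\frac12+\frac{j-i}8$. By privacy, the measure
$$\nu_{J_j}-q\,T_{\sqrt{t_{ij}}}\,\nu_{I_i}$$
is nonnegative. Its total variation norm therefore equals its mass, $P(J_j)-qP(I_i)$. By Lemma E.1, the four norms sum to at most $2\delta/\eta$.

The triangle inequality around the cycle $I_0,J_0,I_1,J_1,I_0$ now gives
$$\|T_\Delta\nu_{I_0}-\nu_{I_0}\|\le\frac{2\delta}{q\eta},\qquad\Delta=2\sqrt{\tfrac12}-\sqrt{\tfrac38}-\sqrt{\tfrac58}>0 .$$
Let $K^2=2\,\mathbb EW^2/p_0$, so that $\nu_{I_0}([-K,K])\ge p_0/2$. Integrating the nondecreasing function $\mathrm{clip}(\cdot,[-K-\Delta,K+\Delta])$ against the difference gives
$$\frac{\Delta p_0}2\le(K+\Delta)\frac{2\delta}{q\eta}.$$
Hence $K=\Omega_\varepsilon(1/\delta)$ and $R(\hat m)=\Omega_\varepsilon(\delta^{-2})$.

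**Upper bound.** Since $\sigma_\varepsilon^2$ is smooth in $\varepsilon$, there is $\theta=\Theta_\varepsilon(\delta)$ with $\sigma_{\varepsilon-\theta}^2\le\sigma_\varepsilon^2+\delta$. Let $N$ be staircase noise with budget $\varepsilon-\theta$. In the swap model, release $\mathrm{var}+N/n$ and $\bar x+\mathrm{Lap}(1/\theta)/n$. The risks are $\sigma_{\varepsilon-\theta}^2$ and $2/\theta^2$.

In the add-remove model, we use two phases as in Takakura (2026). First run the Bézier mechanism with budget $\theta$. This gives a variance $\tilde v\in[0,1/4]$, a count $\bar n=\max(\tilde n,1)$, and a mean with risk at most $5/(2\theta^2)$.

Given $\tilde v$, the query $n(\mathrm{var}-\tilde v)$ has sensitivity at most $1$. Release it with noise $N$ and set
$$\hat v=\tilde v+\frac{n(\mathrm{var}-\tilde v)+N}{\bar n},\qquad\text{so that}\qquad n(\hat v-\mathrm{var})=\frac n{\bar n}\big[(\tilde v-\mathrm{var})(\bar n-n)+N\big].$$
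As $n\to\infty$, we have $n/\bar n\to1$ and $\tilde v-\mathrm{var}\to0$ in every $L^p$ with $p<\infty$, uniformly over datasets, while $\bar n-n$ stays bounded in these norms. Therefore $R(\hat v)=\sigma_{\varepsilon-\theta}^2\le\sigma_\varepsilon^2+\delta$, and the mean has risk $O_\varepsilon(\delta^{-2})$. ∎
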